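\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\setlist[enumerate,1]{label={(\roman*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}

\title{Linear-quadratic control of regular single-input differential-algebraic equations: a short proof of the reduction to ordinary differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
We give short, self-contained proofs of the three theorems of Ilchmann, Leben, Witschel and Worthmann on linear-quadratic control of single-input differential-algebraic equations (DAEs) in quasi-Weierstra{\ss} form. For every symmetric weight and every horizon, the optimal value equals that of an augmented ordinary differential equation (ODE). If the system is stabilizable and the augmented weight is positive semi-definite with positive control weight, this value is given by a Riccati equation. If, moreover, the horizon is infinite and the input enters the algebraic part, an explicit state feedback is optimal and gives a regular closed loop. The reduction follows from a subspace inclusion and two matrix identities, and the feedback theorem from a third identity.

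\medskip
\noindent\textbf{Keywords:} differential-algebraic equation, linear-quadratic control, Riccati equation, state feedback

\section{Introduction}

This note concerns the single-input system
\begin{equation}
\boxed{\ddt Ex(t)=Ax(t)+bu(t),\qquad (Ex)(0)=x^0,}\tag{DAE}\label{dae}
\end{equation}
whose constant real coefficients are in \emph{quasi-Weierstra{\ss} form}:
\[
E=\begin{bmatrix}I_{n_J}&0\\0&N\end{bmatrix},\qquad
A=\begin{bmatrix}J&0\\0&I_{n_N}\end{bmatrix},\qquad
b=\begin{pmatrix}b_J\\ b_N\end{pmatrix},\qquad N\text{ nilpotent}.
\]
We put $n=n_J+n_N$ and split $x=(x_J,x_N)$ accordingly. This form can be achieved for any system that is \emph{regular}, meaning that $\det(sE-A)$ is not the zero polynomial~\cite{BIT}.

A \emph{solution} is a locally integrable pair $(x,u)$ on $[0,\infty)$ such that $Ex$ is locally absolutely continuous and the equation holds almost everywhere. The values $(Ex)(0)$ of all solutions form the space $\X$ of \emph{consistent initial values}. The \emph{input index} is
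\[
\omega:=\min\{i\ge0\mid N^{i+1}b_N=0\}.
\]
Given $S=S^\top\in\R^{(n+1)\times(n+1)}$, $T\in(0,\infty]$ and $x^0\in\X$, the optimal control problem reads
\begin{equation}
\boxed{\text{Minimize }J_T(x,u):=\int_0^T\begin{psmallmatrix}x(t)\\u(t)\end{psmallmatrix}^{\!\top}S\begin{psmallmatrix}x(t)\\u(t)\end{psmallmatrix}\dd t\quad\text{over the solutions of \eqref{dae}.}}\tag{OCP}\label{ocp}
\end{equation}
Its infimum is denoted by $V_T(x^0)$, and a solution attaining it is called \emph{optimal}.

Ilchmann, Leben, Witschel and Worthmann~\cite{ILWW} proved that \eqref{ocp} has the same value as a problem for an augmented ODE. Under the assumptions listed in Section~\ref{sec:ocp}, they obtained a Riccati formula for $V_T$ and, for $T=\infty$ and $Nb_N\ne0$, an optimal feedback with regular closed loop. Theorems~\ref{thm:value}--\ref{thm:feedback} below are their three theorems, with $Nb_N\neq0$ relaxed to $b_N\ne0$ in the last one. The augmented system, the matrices $K$, $F$, $G$ and the feedback formula are theirs. Our contribution is the proof.

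Earlier work follows three routes. The first expresses the state through derivatives of the input. M\"uller~\cite{Mueller} studied linear-quadratic problems in which such derivatives occur, and \cite{ILWW} also starts from them. The second transforms a general DAE into an ODE. Petreczky and Zhuk~\cite{PZ} do so by geometric control theory, but their closed loop under state feedback may have non-optimal solutions. Ilchmann, Witschel and Worthmann~\cite[Th.~12]{IWW} use feedback and unimodular regularization, and then conclude as in~\cite{ILWW}. The third route works with Lur'e equations. It includes Reis and Voigt~\cite{RV}, who impose a zero terminal state, and Opmeer and Staffans~\cite{OS}, who use the Cayley transform and obtain a proportional--derivative feedback. The second and third routes cover larger classes of systems than we do.

Our proof needs none of these theories, and it removes the two long arguments of~\cite{ILWW}.
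\begin{itemize}
\item In~\cite{ILWW}, the smoothness of $u$ and a formula for $x_N$ are built up one derivative at a time, by two inductions. We show only that $x_N+b_Nu$ stays in a fixed subspace. In coordinates on that subspace, \eqref{dae} is the augmented ODE multiplied by an injective matrix. Smoothness, the consistent initial values and the equality of the optimal values then follow at once.
\item In~\cite{ILWW}, closed-loop regularity rests on a classification of all feedbacks that destroy it, proved by a determinant formula and resolvent expansions. We observe that the feedback equation is a nonzero multiple of the optimality condition. This determines all closed-loop solutions, and regularity follows from their growth.
\end{itemize}
The individual devices are known. The subspace argument is the one behind the augmented Wong sequences~\cite{BR}. The first identity in~\eqref{key} below is an explicit instance of a condition in~\cite[Def.~2]{PZ}. Testing regularity with exponential solutions is standard~\cite{KM}, and the completion of squares belongs to the classical theory going back to Kalman~\cite{Kalman,LR}. We prove everything we use, including the Riccati theory that \cite{ILWW} quotes from~\cite{LR}.

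Section~\ref{sec:dae} describes the solutions of \eqref{dae}, Section~\ref{sec:ocp} solves \eqref{ocp}, and Section~\ref{sec:feedback} treats the feedback. Appendix~\ref{app:ode} contains the ODE theory and Appendix~\ref{app:proofs} the two remaining proofs.

\medskip
\noindent\textbf{Notation}: Tuples in round brackets are stacked into columns. Blocks with no rows or no columns are void. We write $M\succeq0$ and $M\succ0$ for positive semi-definite and positive definite symmetric matrices. Functions that agree almost everywhere (a.e.) are identified, and point values refer to the continuous representative. For an indefinite weight, infima run over the solutions whose cost exists in $\R\cup\{\pm\infty\}$.

\section{Differential-algebraic systems}\label{sec:dae}

Put $\hat n:=n_J+\omega$ and $K:=[Nb_N,\dots,N^\omega b_N]$, which is void for $\omega=0$. Define
\[
F:=\begin{bmatrix}I_{n_J}&0\\0&-K\end{bmatrix}\in\R^{n\times\hat n}
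\]
and, with block columns of widths $n_J$, $1$ and $\omega$,
\[
G:=\begin{bmatrix}I_{n_J}&0&0\\0&-b_N&-K\end{bmatrix},\qquad
c:=\begin{bmatrix}0&1&0\end{bmatrix},\qquad
[\hat A,\hat b]:=\begin{bmatrix}J&b_J&0\\0&0&I_\omega\end{bmatrix}.
\]
Here $\hat A\in\R^{\hat n\times\hat n}$, and $\hat b$ is the last column. The \emph{augmented system} is
\begin{equation}\label{aug}
\dot{\hat x}=\hat A\hat x+\hat b\hat u .
\end{equation}
We write its solutions as $z=(\hat x,\hat u)$, with $\hat x$ locally absolutely continuous and $\hat u$ locally integrable. Read row by row, \eqref{aug} says that
\begin{equation}\label{rows}
z=(x_J,u,\dot u,\dots,u^{(\omega)})\quad\text{for some $x_J$, $u$ with}\quad\dot x_J=Jx_J+b_Ju .
\end{equation}

\begin{proposition}\label{prop:bij}\leavevmode
\begin{enumerate}
\item $F$ has full column rank. If $b_N\ne0$, so has $G$.
\item The map $z\mapsto(x,u)=(Gz,cz)$ is a bijection from the solutions of \eqref{aug} onto the solutions of \eqref{dae}, with free initial values, and $Ex=F\hat x$.
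\end{enumerate}
\end{proposition}

See Appendix~\ref{app:proofs} for the proof. Fix any left inverse $F^\dagger$ of $F$. Since $\hat x(0)$ is arbitrary in \eqref{aug}, we get $\X=\im F$ and, for $x^0\in\X$,
\begin{equation}\label{iv}
(Ex)(0)=x^0\iff\hat x(0)=F^\dagger x^0 .
\end{equation}

The pair $(J,b_J)$ is \emph{stabilizable} if there is a row $f$ such that all eigenvalues of $J+b_Jf$ have negative real part. We need only the following consequence.

\begin{lemma}\label{lem:decay}
If $(J,b_J)$ is stabilizable, then for each $\xi\in\R^{\hat n}$ some solution $z$ of \eqref{aug} with $\hat x(0)=\xi$ decays exponentially.
\end{lemma}

\begin{proof}
The solution with $\hat x(0)=\xi$ and $\hat u=0$ is smooth; write it as in \eqref{rows}. Take a smooth, compactly supported $\chi$ with $\chi=1$ near $0$, and define smooth functions $y$, $v$ by
\[
\dot y=Jy+b_Jv,\qquad v=fy+\chi\cdot(u-fx_J),\qquad y(0)=x_J(0).
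\]
Near $0$, the pair $(x_J,u)$ solves the same equations, so it equals $(y,v)$ there. Hence $z=(y,v,\dots,v^{(\omega)})$ solves \eqref{aug} with $\hat x(0)=\xi$. For large $t$ we have $\dot y=(J+b_Jf)y$ and $v^{(i)}=f(J+b_Jf)^iy$, so $z$ decays exponentially.
\end{proof}

\begin{example}\label{ex}
The running example of~\cite{ILWW} has $n_J=0$, $N=[0,e_1,e_2]\in\R^{3\times3}$ and $b_N=e_2$, where the $e_i$ are the unit vectors. Then $\omega=1$, $F=-e_1$ and $G=-[e_2,e_1]$. The augmented system is $\dot{\hat x}=\hat u$, and the solutions of \eqref{dae} are given by $x=-(\dot u,u,0)$ with $u$ locally absolutely continuous.\hfill$\diamond$
\end{example}

\section{Optimal control}\label{sec:ocp}

The weight and the cost of the augmented system are
\[
\hat S:=\begin{bmatrix}G\\c\end{bmatrix}^{\!\top}S\begin{bmatrix}G\\c\end{bmatrix}
=:\begin{bmatrix}\hat Q&\hat h\\\hat h^\top&\hat r\end{bmatrix},\qquad
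\hat J_T(z):=\int_0^Tz^\top\hat Sz\dd t,
\]
where $\hat Q\in\R^{\hat n\times\hat n}$ and $\hat r\in\R$. Multiplying out gives the block matrix $\hat S$ of~\cite{ILWW}. Let $\hat V_T(x^0)$ be the infimum of $\hat J_T$ over the solutions of \eqref{aug} with $\hat x(0)=F^\dagger x^0$.

\begin{theorem}\label{thm:value}
For every symmetric $S$, every $T\in(0,\infty]$ and every $x^0\in\X$,
\[
V_T(x^0)=\hat V_T(x^0).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:bij} and \eqref{iv}, the map $z\mapsto(Gz,cz)$ is a bijection between the solutions admitted in the two problems. By the definition of $\hat S$, it preserves the integrand of the cost.
\end{proof}

The next results involve the Riccati equation
\begin{equation}
\dot P=\mathcal R(P):=\hat A^\top P+P\hat A+\hat Q-(P\hat b+\hat h)\hat r^{-1}(P\hat b+\hat h)^\top,\qquad P(0)=0,\tag{DRE}\label{dre}
\end{equation}
and the assumptions of~\cite{ILWW}:
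\begin{enumerate}[label=\textbf{(A\arabic*)},leftmargin=*,itemsep=0pt]
\item $\hat S\succeq0$,
\item $(J,b_J)$ is stabilizable,
\item $\hat r>0$,
\item $(\hat A,\hat Q)$ is observable, that is, $\bigcap_{i\ge0}\ker\hat Q\hat A^i=\{0\}$,
\item $\rk\hat S=\rk\hat Q+1$.
\end{enumerate}
We abbreviate $p(t):=\hat r^{-1}(\hat b^\top P(t)+\hat h^\top)$ and read $\infty-t$ as $\infty$.

\begin{theorem}\label{thm:riccati}
Assume \textup{(A1)--(A3)}. Then the solution $P$ of \eqref{dre} exists on $[0,\infty)$ and has a limit $P(\infty)$. For $T\in(0,\infty]$ and $x^0\in\X$:
\begin{enumerate}
\item $P(T)\succeq0$ and $V_T(x^0)=(F^\dagger x^0)^\top P(T)\,F^\dagger x^0$.
\item A solution $(Gz,cz)$ of \eqref{dae} is optimal if, and only if,
\begin{equation}\label{opt}
\hat u(t)+p(T-t)\hat x(t)=0\quad\text{a.e.\ on }[0,T).
\end{equation}
In particular, an optimal solution exists and is unique on $[0,T)$.
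\item If \textup{(A4)} and \textup{(A5)} hold as well, then $P(T)\succ0$, so that $V_T(x^0)>0$ for $x^0\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:decay}, Proposition~\ref{prop:lq} in Appendix~\ref{app:ode} applies. It gives the existence, convergence and semi-definiteness of $P$, and together with \eqref{iv} it gives
\begin{equation}\label{gap}
J_T(Gz,cz)=(F^\dagger x^0)^\top P(T)\,F^\dagger x^0+\hat r\int_0^T\bigl(\hat u(t)+p(T-t)\hat x(t)\bigr)^2\dd t .
\end{equation}
Condition \eqref{opt} turns \eqref{aug} into a linear ODE on $[0,T)$, which has exactly one solution starting at $F^\dagger x^0$. For finite $T$ we continue it with $\hat u=0$. This proves (i) and (ii).

For (iii), note that $\ker\hat Q\times\{0\}\subseteq\ker\hat S$ by (A1). By (A5) the two spaces have the same dimension, so they are equal. Suppose $\xi^\top P(T)\xi=0$. The optimal $z$ with $\hat x(0)=\xi$ has zero cost, so it lies in $\ker\hat S$ a.e.\ on $[0,T)$. Thus $\hat u=0$ and $\hat Q\mathrm e^{\hat At}\xi=0$ there. Differentiating at $t=0$ and using (A4) gives $\xi=0$.
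\end{proof}

\section{The optimal feedback}\label{sec:feedback}

If $b_N\neq0$, then $z$ can be recovered from $x=Gz$, so the optimality condition \eqref{opt} can be imposed through the state.

\begin{theorem}\label{thm:feedback}
Let $T=\infty$ and $b_N\ne0$, and assume \textup{(A1)--(A3)}. For any real $\alpha\ne0$ and any left inverse $G^\dagger$ of $G$, set
\[
p_\infty:=p(\infty),\qquad\hat k_\alpha:=\alpha\,[p_\infty,1]+c,\qquad k:=\hat k_\alpha G^\dagger .
\]
Then the feedback $u=kx$ gives a regular closed-loop system
\begin{equation}\label{cl}
\ddt Ex=(A+bk)x,\qquad(Ex)(0)=x^0 .
\end{equation}
For each $x^0\in\X$, this system has exactly one solution $x$, and $(x,kx)$ is optimal for \eqref{ocp}.
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, rests on the following consequence of $G^\dagger G=I$:
\begin{equation}\label{fb}
kGz-cz=\alpha\,(\hat u+p_\infty\hat x)\qquad\text{for all }z=(\hat x,\hat u).
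\end{equation}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:feedback}, inserting \eqref{fb} into \eqref{gap} shows that every solution of \eqref{dae} satisfies
\[
J_\infty(x,u)=V_\infty(x^0)+\frac{\hat r}{\alpha^2}\int_0^\infty(u-kx)^2\dd t .
\]
So all choices of $\alpha\neq0$ and $G^\dagger$ impose the same condition on a solution.\hfill$\diamond$
\end{remark}

\begin{example}
In Example~\ref{ex}, take $S=I_4$. Then $\hat S=\operatorname{diag}(2,1)$, $\dot P=2-P^2$ and $p_\infty=\sqrt2$. The choice $G^\dagger=G^\top$ gives $k=-[\alpha,\sqrt2\alpha+1,0]$. Identity \eqref{fb} becomes $kx-u=\alpha(\dot u+\sqrt2u)$, and $\det(sE-A-bk)=\alpha(s+\sqrt2)$.\hfill$\diamond$
\end{example}

\section{Conclusions and Outlook}

In the coordinates $z$, the system \eqref{dae} is the augmented system multiplied by $F$, and the feedback equation of Theorem~\ref{thm:feedback} is the optimality condition multiplied by $\alpha$. Cancelling these factors reduces the theorems of~\cite{ILWW} to the classical completion of squares. Assumption (A2) serves only to provide one solution of finite cost for each initial value.

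We have not treated several inputs. In that case the analogue of $K$ may have dependent columns, so a basis would have to be selected before $F$ could be cancelled.

\appendix

\section{Optimal control of ordinary differential equations}\label{app:ode}

The following result is classical, cf.~\cite{Kalman,LR}. It does not use the special form of $\hat A$ and $\hat b$.

\begin{proposition}\label{prop:lq}
Let $\hat S\succeq0$ and $\hat r>0$, and suppose that for each initial value some solution of \eqref{aug} has $\hat J_\infty<\infty$. Then the solution $P$ of \eqref{dre} exists on $[0,\infty)$, is positive semi-definite and has a limit $P(\infty)$. For $T\in(0,\infty]$, every solution $z$ of \eqref{aug} with $\hat x(0)=\xi$ satisfies
\begin{equation}\label{square}
\hat J_T(z)=\xi^\top P(T)\xi+\hat r\int_0^T\bigl(\hat u(t)+p(T-t)\hat x(t)\bigr)^2\dd t\quad\text{in }[0,\infty].
\end{equation}
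\end{proposition}

\begin{proof}
Let $\Pi$ be a symmetric solution of $\dot\Pi=\mathcal R(\Pi)$ on a compact interval $[0,T]$, and put $\pi:=\hat r^{-1}(\hat b^\top\Pi+\hat h^\top)$. With $\Pi$ and $\pi$ evaluated at $T-t$,
\[
\ddt\bigl(\hat x^\top\Pi\hat x\bigr)
=2\hat u\,\hat b^\top\Pi\hat x-\hat x^\top\hat Q\hat x+\hat r(\pi\hat x)^2
=\hat r(\hat u+\pi\hat x)^2-z^\top\hat Sz .
\]
The left side is integrable, so
\begin{equation}\label{general}
\hat J_T(z)+\hat x(T)^\top\Pi(0)\hat x(T)=\xi^\top\Pi(T)\xi+\hat r\int_0^T\bigl(\hat u(t)+\pi(T-t)\hat x(t)\bigr)^2\dd t .
\end{equation}

\emph{Finite horizon}: Since $\mathcal R$ is polynomial and preserves symmetry, \eqref{dre} has a unique maximal solution $P$ on some interval $[0,t^+)$, and $P$ is symmetric. Taking $\Pi=P$ gives \eqref{square} for $T<t^+$. The integral vanishes for the feedback $\hat u=-p(T-t)\hat x$, so
\[
\xi^\top P(T)\xi=\min\{\hat J_T(z)\mid z\text{ solves \eqref{aug}},\ \hat x(0)=\xi\}.
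\]
For each $\xi$, this minimum is nonnegative, nondecreasing in $T$ and, by hypothesis, bounded. By polarization, $P$ has a finite limit at $t^+$. Hence $t^+=\infty$, and $P(\infty)\succeq0$ exists.

\emph{Infinite horizon}: Let $T\to\infty$ in \eqref{square}. Fatou's lemma gives the inequality ``$\ge$'' for $T=\infty$. Next, $\dot P$ tends to $\mathcal R(P(\infty))$, which must vanish because $P$ is bounded. So \eqref{general} applies to the constant $\Pi=P(\infty)$. Dropping the nonnegative term $\hat x(T)^\top P(\infty)\hat x(T)$ and letting $T\to\infty$ gives ``$\le$''.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:bij}}]
(i) If $b_N=0$, then $K$ is void and the claim is clear. Otherwise $N^\omega b_N\ne0=N^{\omega+1}b_N$. A combination $\sum_{i=j}^\omega a_iN^ib_N$ with $a_j\ne0$ is then mapped by $N^{\omega-j}$ to $a_jN^\omega b_N\ne0$. So $[b_N,K]$ has full column rank, and so have $F$ and $G$.

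(ii) Since $N[b_N,K]=[K,0]$, block multiplication gives
\begin{equation}\label{key}
EG=[F,0],\qquad AG+bc=\begin{bmatrix}J&b_J&0\\0&0&-K\end{bmatrix}=F[\hat A,\hat b].
\end{equation}
For any locally integrable $z=(\hat x,\hat u)$, the pair $(x,u)=(Gz,cz)$ therefore satisfies
\[
Ex=F\hat x,\qquad Ax+bu=F(\hat A\hat x+\hat b\hat u).
\]
As $F$ has a left inverse, $(x,u)$ solves \eqref{dae} if, and only if, $z$ solves \eqref{aug}.

It remains to write a given solution $(x,u)$ as $(Gz,cz)$ in exactly one way. Put $w:=x_N+b_Nu$, so that $w=\ddt Nx_N$. We claim that, for every $j\ge0$,
\[
w\in U_j:=\im K+\im N^j\quad\text{a.e.}
\]
This is trivial for $j=0$. If it holds for $j$, then $Nx_N=Nw-Nb_Nu$ takes its values in the subspace $U_{j+1}$, and hence so does its derivative $w$. Since $N$ is nilpotent, the claim gives $w\in\im K$ a.e. By (i), $w=-Kv$ for a unique locally integrable $v$. Thus $z=(x_J,u,v)$ is the only function with $(Gz,cz)=(x,u)$.
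\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:feedback}}]
A function $x$ solves \eqref{cl} exactly when $(x,kx)$ solves \eqref{dae}. By Proposition~\ref{prop:bij}, this means that $x=Gz$ for a solution $z$ of \eqref{aug} with $F\hat x(0)=x^0$ and $kGz=cz$. By \eqref{fb} and $\alpha\ne0$, the last equation is equivalent to $\hat u=-p_\infty\hat x$. So \eqref{cl} is solvable precisely for $x^0\in\X$, and its only solution is
\begin{equation}\label{sol}
x(t)=G\begin{bmatrix}I_{\hat n}\\-p_\infty\end{bmatrix}\mathrm e^{(\hat A-\hat bp_\infty)t}F^\dagger x^0 .
\end{equation}
The pair $(x,kx)$ is optimal by Theorem~\ref{thm:riccati}(ii).

For regularity, take a real $\lambda>\lVert\hat A-\hat bp_\infty\rVert$ and suppose $(\lambda E-A-bk)v=0$. Then $\mathrm e^{\lambda t}v$ solves \eqref{cl} with $x^0=Ev$. By \eqref{sol}, every solution is $o(\mathrm e^{\lambda t})$ as $t\to\infty$, so $v=0$. Hence $\det(\lambda E-A-bk)\ne0$.
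\end{proof}

\begin{thebibliography}{99}

\bibitem{BIT} Berger T, Ilchmann A, Trenn S. The quasi-Weierstra{\ss} form for regular matrix pencils. \emph{Linear Algebra Appl.} 2012;436:4052--4069.

\bibitem{ILWW} Ilchmann A, Leben L, Witschel J, Worthmann K. Optimal control of differential-algebraic equations from an ordinary differential equation perspective. arXiv:1806.09518; 2018.

\bibitem{Mueller} M\"uller PC. Linear-quadratic optimal control of descriptor systems. \emph{J Braz Soc Mech Sci.} 1999;21(3).

\bibitem{PZ} Petreczky M, Zhuk S. Solutions of differential-algebraic equations as outputs of LTI systems: application to LQ control problems. arXiv:1312.7547; 2013.

\bibitem{IWW} Ilchmann A, Witschel J, Worthmann K. Model predictive control for singular differential-algebraic equations. arXiv:2202.03256; 2022.

\bibitem{RV} Reis T, Voigt M. Linear-quadratic optimal control of differential-algebraic systems: the infinite time horizon problem with zero terminal state. \emph{SIAM J Control Optim.} 2019;57(3):1567--1596.

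\bibitem{OS} Opmeer MR, Staffans OJ. Singular linear quadratic optimal control for infinite-dimensional systems. Preprint; July 2026.

\bibitem{BR} Berger T, Reis T. Controllability of linear differential-algebraic systems -- a survey. In: Ilchmann A, Reis T, eds. \emph{Surveys in Differential-Algebraic Equations I}. Springer; 2013.

\bibitem{KM} Kunkel P, Mehrmann V. \emph{Differential-Algebraic Equations: Analysis and Numerical Solution}. European Mathematical Society; 2006.

\bibitem{Kalman} Kalman RE. Contributions to the theory of optimal control. \emph{Bol Soc Mat Mexicana.} 1960;5:102--119.

\bibitem{LR} Lancaster P, Rodman L. \emph{Algebraic Riccati Equations}. Clarendon Press; 1995.

\end{thebibliography}

\end{document}
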